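# Matroidal Approximations of Local Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milgrom's substitutability index measures how well an independence system is approximated by a matroid contained in it. We consider the constraint "at most $b$ chosen items in any ball of a given radius" and ask how large $b$ must be for the index to stay away from zero as the number of items grows. In a metric space of bounded geometry, this happens at all radii exactly when $b$ exceeds the asymptotic dimension. In a $d$-dimensional normed space the worst index on $n$ items has order $n^{-(d+1-b)/d}$ for $b\le d+1$. For $b>d^2$, the $d$-th root of the worst index has order $\min\{1,(\ln b)/d\}$, which we prove by means of a Plünnecke inequality for matroids. For Euclidean balls with $d\ge2$ and large capacity, inner matroids have a better guarantee than the greedy algorithm.

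## 1. Introduction

An independence system $(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I$ of subsets of $E$ that is closed under taking subsets. A matroid $\mathcal M$ on $E$ is an *inner matroid* if all its independent sets belong to $\mathcal I$. Writing $r_{\mathcal M}$ for its rank function, put

$$\rho(\mathcal I,\mathcal M)=\min_{\emptyset\ne S\in\mathcal I}\frac{r_{\mathcal M}(S)}{|S|},\qquad \rho(\mathcal I)=\max_{\mathcal M\text{ inner}}\rho(\mathcal I,\mathcal M).$$

Milgrom [15] suggested maximizing weight over an inner matroid instead of over $\mathcal I$. The guarantee of this heuristic over all nonnegative weights is $\rho(\mathcal I,\mathcal M)$. The number $\rho(\mathcal I)$ is his *substitutability index* when nothing is known in advance about the optimum. De Vries and Vohra [3], who denote it by $\rho^M(\mathcal I,\mathcal I)$, found knapsack systems on which it exceeds the guarantee of the greedy algorithm.

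The greedy guarantee can be bounded from local information. It is at least $1/p$ if adding an element to an independent set never creates more than $p$ circuits [8]. An inner matroid, in contrast, has to fit together globally. This matters for Milgrom's motivating application, where the constraints come from interference between nearby broadcasters. We therefore ask:

> If at most $b$ items may be chosen in any ball of a given radius, how large must $b$ be for an inner matroid to have a guarantee independent of the number of items?

The answer is one more than the dimension of the space. Theorem 5 makes this precise, and in doing so characterizes the asymptotic and Nagata dimensions in terms of matroids. For a $d$-dimensional normed space we also determine the size of the worst index:

| Capacity | Worst index | Theorem |
|---|---|---|
| $b\le d+1$, at most $n$ items | $\Theta_d\big(n^{-(d+1-b)/d}\big)$ | 9 |
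| $b>d^2$ | $\big(\Theta(\min\{1,(\ln b)/d\})\big)^d$ | 11 |
| $b\to\infty$ | at least $2^{-d}-o(1)$, tight for the maximum norm | 12 |

The related problem of *partitioning* space so that each ball meets few parts has been well studied [5, 10, 17]. Our upper bounds hold for all matroids. We begin with the greedy algorithm, for which there is no such threshold.

## 2. Greedy Algorithm

**Definition 1.** Let $X$ be a metric space, $s>0$, and $b\ge1$ an integer. A *window* is a closed ball of radius $s$. Let $E$ be a nonempty finite set of items, each located at a point of $X$; several items may share a location. The *capacity system* on $E$ consists of the sets with at most $b$ items in every window. We write $\rho(X,s,b)$ for the infimum of $\rho(\mathcal I)$ over all such systems.

Items at mutual distances greater than $2s$ always form an independent set.

If $X$ is a $d$-dimensional normed space, we take $s=1$ and write $\rho(X,b)$. We use an Auerbach basis as coordinates, so that the unit ball $K$ satisfies

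$$[-1/d,1/d]^d\subseteq K\subseteq[-1,1]^d. \tag{1}$$

The unit balls around the items of an independent set cover no point more than $b$ times. Comparing volumes shows that

$$\text{an independent set has at most }(t+1)^d\,b\text{ items in any ball of radius }t. \tag{2}$$

A *basis* of $F\subseteq E$ is a maximal independent subset of $F$. The *rank quotient* $q(\mathcal I)$ is the least value of $|B|/|B'|$ over nonempty bases $B,B'$ of a common set. By [9, 11], it is exactly the worst-case ratio of the greedy algorithm.

**Lemma 1.** *If no independent set of a capacity system has more than $Nb$ items in a ball of radius $2s$, then $q(\mathcal I)\ge1/(N+1)$. In a $d$-dimensional normed space, therefore, $q(\mathcal I)\ge 1/(3^d+1)$ for every $b$.*

*Proof.* Let $B,B'$ be bases of $F$. Each item of $B'\setminus B$ shares a window with $b$ items of $B$. Counting the pairs in $(B'\setminus B)\times B$ at distance at most $2s$ gives $b\,|B'\setminus B|\le Nb\,|B|$. The second statement follows from (2). ∎

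## 3. Inner Matroids and Dimension

A matroid is inner for a capacity system if and only if the items in each window have rank at most $b$. Moreover, $\rho(\mathcal I,\mathcal M)>0$ if and only if $\mathcal M$ has no loops. We write $r$ and $\operatorname{cl}$ for rank and closure in $\mathcal M$.

**Example 2.** Let $X=\mathbb R$. With items at $2,4,\dots,2n$ and $b=1$, we obtain the stable sets of a path. Neighbors are parallel in any loopless inner matroid. Such a matroid has rank one, so $\rho(\mathcal I)=1/\lceil n/2\rceil$.

With items at $1,\dots,n$ and $b=2$, three consecutive items are forbidden. Allowing one item from each of $\{1,2\},\{3,4\},\dots$ gives $\rho(\mathcal I)\ge1/2$ for every $n$.

The second construction generalizes as follows.

**Lemma 3.** *Suppose $E$ is partitioned so that each window meets at most $m\le b$ parts. Suppose also that no independent set has more than $Nb$ items in one part, where $N\ge1$. Then $\rho(\mathcal I)\ge1/(2mN)$.*

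*Proof.* The partition matroid allowing $a=\lfloor b/m\rfloor\ge b/(2m)$ items per part is inner. From $x\le Nb$ items in one part it retains $\min\{a,x\}\ge xa/(Nb)$. ∎

**Definition 2.** In a colored set of points or items, two elements belong to the same *$t$-component* if they are joined by a monochromatic chain with steps of length at most $t$.

The *asymptotic dimension* $\operatorname{asdim}X$ is the least $m$ such that, for every $t>0$, some $(m+1)$-coloring of $X$ has $t$-components of uniformly bounded diameter. The *Nagata dimension* $\dim_NX$ is defined in the same way, but the bound must be $Ct$ with $C$ independent of $t$. See [1, 6, 12].

The space has *bounded geometry* if, for all $D,s>0$, there is a number $N(D,s)$ such that every ball of radius $D$ is covered by $N(D,s)$ balls of radius $s$. It is *doubling* if $N(D,s)$ can be chosen to depend only on $D/s$.

The next lemma extracts a coloring from an arbitrary inner matroid.

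**Lemma 4.** *For every loopless inner matroid of a capacity system, there is a $b$-coloring of $E$ whose $(s/b)$-components all have rank at most $b$.*

*Proof.* Let $B_j(e)$ be the set of items within distance $js/b$ of $e$. Then

$$1\le r(B_0(e))\le r(B_1(e))\le\dots\le r(B_b(e))\le b.$$

Hence $r(B_j(e))=r(B_{j+1}(e))$ for some $j\in\{0,\dots,b-1\}$. Color $e$ by the least such $j$.

If $e$ and $f$ both have color $j$ and are within distance $s/b$, then

$$B_j(f)\subseteq B_{j+1}(e)\subseteq\operatorname{cl}B_j(e).$$

By symmetry, $\operatorname{cl}B_j(e)=\operatorname{cl}B_j(f)$. This flat is therefore the same for all items of a component. It contains the component and has rank at most $b$. ∎

**Theorem 5.**

(a) *Let $X$ have bounded geometry. Then $\rho(X,s,b)>0$ for all $s$ if and only if $b>\operatorname{asdim}X$.*

(b) *Let $X$ be doubling. Then $\inf_s\rho(X,s,b)>0$ if and only if $b>\dim_NX$.*

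*Proof.* Suppose $X$ has a $b$-coloring whose $2s$-components have diameter at most $D$. A window meets at most one component of each color. Lemma 3 gives $\rho(X,s,b)\ge1/(2bN(D,s))$. This proves both "if" statements, since in (b) we may take $D=2Cs$.

Conversely, let $\rho=\rho(X,s,b)>0$ and $t=s/b$.

**Claim.** *$X$ has a $b$-coloring whose $t$-components have diameter at most $3b^2t/\rho$.*

Put one item at each point of a finite set $Y\subseteq X$, take a best inner matroid, and color $Y$ by Lemma 4. Let $x,y$ be points at distance $D$ in one $t$-component of $Y$, and fix a chain from $x$ to $y$ in it. For each integer $0\le j\le D/(3s)$, select the first point of the chain whose distance from $x$ is at least $3js$. That distance is less than $3js+s$.

The selected points have mutual distances greater than $2s$, so they are independent in $\mathcal I$. There are more than $D/(3s)$ of them, and their matroid rank is at most $b$. Thus $D<3sb/\rho=3b^2t/\rho$.

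Every finite subset of $X$ therefore has a coloring of the required kind. A violation of the diameter bound is witnessed by a finite chain, so compactness of $\{1,\dots,b\}^X$ proves the claim.

Letting $s$ vary in the claim proves both "only if" statements. ∎

*Remark.* Every proper minor-closed class of graphs has asymptotic dimension at most two, with diameter bounds uniform over the class [1]. Thus capacity three gives a size-independent index on planar networks of bounded degree, for any fixed radius.

## 4. Small Capacities

From now on $X$ is a $d$-dimensional normed space. Implied constants in this section depend only on $d$. We first recall a standard coloring.

**Lemma 6.** *In the maximum norm, $\mathbb R^m$ has an $(m+1)$-coloring in which each $1$-component lies in a cube $z+[0,m)^m$ with $z\in\mathbb Z^m$.*

*Proof.* Color $x$ by a residue modulo $m+1$ that is missed by $\lfloor x_1\rfloor,\dots,\lfloor x_m\rfloor$. Each color class lies in a union of such cubes, and points of different cubes are at distance greater than one. ∎

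Take $m=d$ and scale this coloring by two. By (1), a window meets at most $d+1$ of the scaled components, and each of them lies in a ball of radius $d^2$. Lemma 3 and (2) give

$$\rho(X,b)\ge\frac1{2(d+1)(d^2+1)^d}\qquad\text{for all }b\ge d+1. \tag{3}$$

For smaller capacities we use the following result, obtained independently by Matdinov [14].

**Theorem 7** (Karasev [10]). *Let $0\le m<d$. Every $(m+1)$-coloring of $\{1,\dots,L\}^d$ has a $1$-component, in the maximum norm, of size at least $f(d,m)L^{d-m}$, where $f(d,m)>0$.*

We need a matching coloring for arbitrary finite sets. The idea of shifting a lattice skeleton so that it mostly avoids the set comes from Guth's width-volume inequality [7].

**Lemma 8.** *Let $1\le m<d$. Every set $Y\subseteq\mathbb Z^d$ of at most $n$ points has an $(m+1)$-coloring whose $1$-components, in the maximum norm, have size $O(n^{(d-m)/d})$.*

*Proof.* Put $L=\lceil n^{1/d}\rceil$ and $H=m^2+m$. For $y\in\mathbb Z^d$, let $\tau_1(y)\le\dots\le\tau_d(y)$ be the numbers $\operatorname{dist}(y_i,L\mathbb Z)$ in sorted order. The map $\tau=(\tau_1,\dots,\tau_m)$ is $1$-Lipschitz for the maximum norms.

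After a uniformly random translation from $\{0,\dots,L-1\}^d$, a given point has $\tau_m\le H$ with probability at most $\binom dm((2H+1)/L)^m$. We may therefore translate $Y$ so that only $O(n/L^m)=O(L^{d-m})$ of its points have $\tau_m\le H$.

Give $y$ the color of $\tau(y)$ from Lemma 6, and let $C$ be a $1$-component of $Y$. On $C$, each of $\tau_1,\dots,\tau_m$ stays within a set of $m$ consecutive integers. If $\tau_m\le H$ throughout $C$, we are done.

Otherwise $\tau_m>m^2$ throughout $C$. Some $h\in\{0,\dots,m^2\}$ is not a value of any of $\tau_1,\dots,\tau_m$ on $C$. It is not a value of the larger $\tau_j$ either. Since $h<\tau_m\le L/2$, no point of $C$ has a coordinate congruent to $h$ modulo $L$. Coordinates change by at most one along a chain, so on $C$ each coordinate stays within fewer than $L$ consecutive integers.

To specify a point of $C$, first choose the coordinates realizing $\tau_1,\dots,\tau_m$, in at most $d^m$ ways. Each of these has at most $2m$ possible values, and each remaining coordinate has at most $L$. Hence $|C|\le(2md)^mL^{d-m}$. ∎

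**Theorem 9.** *Let $1\le b\le d+1$. The least index of a capacity system in $X$ with at most $n$ items is*

$$\Theta\big(n^{-(d+1-b)/d}\big).$$

*Proof.* The case $b=d+1$ follows from (3). Let $b\le d$ and $k=d+1-b$.

For the upper bound, put one item at each point of $\frac1{bd}\{1,\dots,L\}^d$, where $L=\lfloor n^{1/d}\rfloor$. By (1), grid neighbors, including diagonal ones, are within distance $1/b$. For any loopless inner matroid, Lemma 4 and Theorem 7 provide a set of $\Omega(L^k)$ items of rank at most $b$. A ball of radius two contains at most $(4bd+1)^d$ items. A maximal subset with mutual distances greater than two therefore still has $\Omega(L^k)$ items. It is independent in $\mathcal I$, so $\rho(\mathcal I)=O(L^{-k})$.

For the lower bound with $b=1$, use the uniform matroid of rank one. For $b\ge2$, send an item at $p$ to the coordinatewise floor $\lfloor p/2\rfloor\in\mathbb Z^d$. Color the image by Lemma 8 with $m=b-1$, and partition the items according to the components of their images.

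By (1), the images of two items in one window differ by at most one in each coordinate. Thus a window meets at most $b$ parts. By (1) and (2), an independent set has at most $(d+1)^db$ items with a given image, and hence $O(n^{k/d})$ items in a part. Lemma 3 completes the proof. ∎

In the plane, capacities one, two and three thus give indices of order $1/n$, $1/\sqrt n$ and $1$.

## 5. Capacities above the Dimension

The bound (3) is far below the greedy guarantee when $d$ is large. We now determine how much capacity is needed to reach an index of $2^{-O(d)}$.

For partitions there is a known obstruction, derived from the Brunn–Minkowski inequality. If all parts have volume at most $\alpha^d\operatorname{vol}K$, some unit ball meets at least $(1+1/\alpha)^d$ of them [17]; see also [5]. Lemma 4 does not transfer this usefully to matroids, because it shrinks the scale by a factor $b$.

We use a matroid version of Plünnecke's inequality instead. The proof adapts the argument of Petridis [16], whose inequality for abelian groups is the case of rank one. Lecouvey [13] gave a different extension, to dimensions of subspaces of division rings.

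**Lemma 10.** *Let $\mathcal M$ be a loopless matroid on a nonempty finite subset $E$ of an abelian group $\Gamma$. For $U\subseteq E$ and finite $C\subseteq\Gamma$, put*

$$\Phi(U,C)=\sum_{x\in\Gamma}r\big(U\cap(x+C)\big).$$

*Fix a nonempty finite $A\subseteq\Gamma$. Let $U\ne\emptyset$ minimize $\Phi(U,A)/|U|$, and let $\kappa$ be the minimum. Then*

$$\Phi(U,A+C)\le\kappa\,\Phi(U,C)\qquad\text{for every finite }C.$$

*In particular, the $k$-fold sumset $A^{(k)}=A+\dots+A$ satisfies $\Phi(U,A^{(k)})\le\kappa^k|U|$.*

*Proof.* Both sides vanish for $C=\emptyset$. Suppose the inequality holds for $C$, and let $C'=C\cup\{c\}$ with $c\notin C$. Define

$$U'=\{p\in U: p\in\operatorname{cl}(U\cap(p-c+C))\}.$$

On passing from $C$ to $C'$, the term of $\Phi(U,C)$ indexed by $x$ increases exactly when $x+c\in U\setminus U'$, and then it increases by one. Hence

$$\Phi(U,C')-\Phi(U,C)=|U|-|U'|. \tag{4}$$

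Fix $x$, and put

$$P=U\cap(x+A+C),\qquad Q=U\cap(x+c+A),\qquad Q'=U'\cap(x+c+A).$$

If $p=x+c+a\in Q'$, then $p-c+C\subseteq x+A+C$, so $p\in\operatorname{cl}P$. Thus $Q'\subseteq Q\cap\operatorname{cl}P$, and submodularity yields

$$r(P\cup Q)-r(P)\le r(Q)-r(Q').$$

The choice of $U$ gives $\Phi(U',A)\ge\kappa|U'|$, also when $U'$ is empty. Summing over $x$, we obtain

$$\Phi(U,A+C')-\Phi(U,A+C)\le\Phi(U,A)-\Phi(U',A)\le\kappa(|U|-|U'|).$$

Together with (4), this completes the induction. The last statement follows by iteration, starting from $\Phi(U,\{0\})=|U|$. ∎

**Theorem 11.** *There is an absolute constant $c>0$ such that, for every $d$-dimensional normed space $X$ and every $b>d^2$,*

$$c\,\min\Big\{1,\frac{\ln b}d\Big\}\ \le\ \rho(X,b)^{1/d}\ \le\ 2e^2\min\Big\{1,\frac{\ln b}d\Big\}.$$

*The upper bound holds for all $b\ge2$.*

*Proof.* Write $\rho=\rho(X,b)$. For the upper bound we may assume $\rho>0$.

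**Claim.** *$\rho\le b^k(2/k)^d$ for every integer $k\ge1$.*

Let $\Gamma=\delta\mathbb Z^d$ and $A=K\cap\Gamma$. Put one item at each point of $E=\Gamma\cap[-L,L]^d$, and apply Lemma 10 to a best inner matroid. Every translate of $A$ lies in a window, so

$$\kappa\le\frac{\Phi(E,A)}{|E|}\le b\,\frac{|E-A|}{|E|},$$

where $E-A$ is the set of differences.

Every $Y\subseteq E$ has a subset of at least $|Y|/|2K\cap\Gamma|$ points at mutual distances greater than two. Hence $r(Y)\ge\rho|Y|/|2K\cap\Gamma|$. Applying this to each term of $\Phi(U,A^{(k)})$ gives

$$\rho\,\frac{|U|\,|A^{(k)}|}{|2K\cap\Gamma|}\le\Phi(U,A^{(k)})\le\kappa^k|U|.$$

As $L\to\infty$ we have $|E-A|/|E|\to1$, and therefore $\rho\le b^k|2K\cap\Gamma|/|A^{(k)}|$.

Fix $0<\varepsilon<1$. For $z\in\Gamma\cap(k-\varepsilon)K$, round the points $jz/k$, $0\le j\le k$, to nearest points of $\Gamma$. Consecutive differences have norm at most $1-\varepsilon/k+d\delta$, so they lie in $A$ when $\delta$ is small. Thus $A^{(k)}\supseteq\Gamma\cap(k-\varepsilon)K$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves the claim.

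If $\ln b\le d$, choose $k=\lceil d/\ln b\rceil$. Then $b^k\le e^{2d}$, and the upper bound follows. If $\ln b>d$, it follows from $\rho\le1$.

For the lower bound, (3) lets us assume that $d$ exceeds a large absolute constant. We use a random covering in the manner of Erdős and Rogers [4]; for similar partitions see [2, 5]. Put

$$\alpha=\lceil12d/\ln b\rceil,\qquad G=(10\alpha d)^d,\qquad\mu=\ln(3G),\qquad\nu=\mu(1+3/\alpha)^d.$$

For large $d$ we have $\alpha\le d$ and $3\mu\le d^{3/2}\le b^{3/4}$. Also $(1+3/\alpha)^d\le\min\{b^{1/4},4^d\}$. Consequently

$$3\nu\le\min\{b,\ d^{3/2}4^d\}. \tag{5}$$

The grid $\frac1d\mathbb Z^d$ has $G$ points on the torus $\mathbb R^d/(10\alpha\mathbb Z)^d$, and by (1) balls of radius $\alpha+3$ embed in this torus. Choose centers by a Poisson process on the torus with mean $\mu$ per ball of radius $\alpha$. A given grid point has no center within distance $\alpha$ with probability $e^{-\mu}$. It has at least $3\nu$ centers within distance $\alpha+3$ with probability at most $e^{(e-1)\nu-3\nu}\le e^{-\mu}$. Since $2Ge^{-\mu}<1$, some choice avoids all these events. Lift it periodically to $\mathbb R^d$.

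By (1), every point is within distance one of the grid. We can therefore assign every item to a center within distance $\alpha+1$, which partitions the items. A window meets only parts whose centers are within $\alpha+3$ of one grid point, and hence fewer than $3\nu$ parts. Lemma 3, (2) and (5) give

$$\rho\ge\frac1{2d^{3/2}4^d(\alpha+2)^d}.$$

Finally, $2d^{3/2}\le3^d$ and $\alpha+2\le15\max\{1,d/\ln b\}$. ∎

Thus inner matroids have a guarantee of $2^{-O(d)}$ exactly when $b=2^{\Omega(d)}$. By Lemma 1, the greedy algorithm has such a guarantee for every $b$.

## 6. Advantages over Greedy at Large Capacity

**Theorem 12.** *Every $d$-dimensional normed space satisfies $\liminf_{b\to\infty}\rho(X,b)\ge2^{-d}$. For the maximum norm and every $b$,*

$$\lfloor b/2^d\rfloor/b\le\rho(X,b)\le2^{-d}.$$

*Proof.* As $\delta\to0$, a ball of fixed radius $t$ contains $(1+o(1))(t/\delta)^d\operatorname{vol}K$ points of $\delta\mathbb Z^d$, uniformly in its center. We can thus choose $\delta=\delta(b)$ so that every ball of radius two contains at most $b$ lattice points, while every unit ball contains at least $a=(2^{-d}-o(1))b$.

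Join each item to the lattice points within distance one. Let $\mathcal M$ be the transversal matroid consisting of the sets of items that can be matched in this graph. The items in a window have at most $b$ neighbors altogether, so $\mathcal M$ is inner.

For $S\in\mathcal I$, the subgraph on $S$ and the lattice has at least $a|S|$ edges and maximum degree at most $b$. By König's edge-coloring theorem, it has a matching of size at least $a|S|/b$. This proves the first statement.

Now consider the maximum norm. For the lower bound, partition space into half-open cubes of side two and allow $\lfloor b/2^d\rfloor$ items per cube. A window meets at most $2^d$ cubes, and each cube lies in a window.

For the upper bound, put $b$ items at each point of $\frac2m\{1,\dots,L\}^d$ and take a best inner matroid. For $u\in\mathbb Z_{\ge0}^d$, let $g(u)$ be the sum, over $x\in\mathbb Z^d$, of the rank of the items in the box $\frac2m(x+\prod_i[0,u_i])$. Apply submodularity to a box and its translate by one grid step, and sum over $x$. This gives

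$$g(u+e_i)+g(u-e_i)\le2g(u)\qquad\text{if }u_i\ge1.$$

So $g$ is nonnegative and concave in each coordinate. Since boxes with $u=(m,\dots,m)$ are windows,

$$g(m+1,\dots,m+1)\le(1+1/m)^d\,g(m,\dots,m)\le(1+1/m)^d\,b\,(L+m)^d.$$

There are $(L-m-1)^d$ boxes with $u=(m+1,\dots,m+1)$ whose corners all lie in the grid. The $2^db$ items at the corners of such a box are independent in $\mathcal I$. The left side is therefore at least $\rho(X,b)\,2^db\,(L-m-1)^d$. Let $L\to\infty$ and then $m\to\infty$. ∎

The next result shows that the advantage found in [3] on particular instances also holds for the worst case of an entire geometric class.

**Theorem 13.** *Let $X$ be Euclidean of dimension $d\ge2$, and let $q(X,b)$ be the infimum of the rank quotients of its capacity systems. For all sufficiently large $b$,*

$$\rho(X,b)>\sqrt{d-1}\;q(X,b).$$

*In the plane, $\rho(X,b)\ge\frac14-o(1)$ and $q(X,b)\le\frac16+o(1)$ as $b\to\infty$.*

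*Proof.* A unit ball meets the sphere of radius two about the origin within a cap of angular radius $\pi/6$. Let $\sigma$ be the normalized area of such a cap, and fix $\varepsilon>0$. For large $b$, the uniform law of large numbers for half-spaces provides $n=\lfloor b/(\sigma+\varepsilon)\rfloor$ points on the sphere with at most $b$ in each such cap. Items at these points are independent.

Add $b$ items at the origin. They form a basis of the whole system, because every point of the sphere shares a window with the origin. Hence $q(X,b)\le b/n$, and $\limsup_b q(X,b)\le\sigma$. For $d=2$ we have $\sigma=1/6$.

In general, put $I_j=\int_0^\pi\sin^j\theta\,d\theta$. Wallis' identity gives $I_{d-2}^2\ge I_{d-2}I_{d-1}=2\pi/(d-1)$. Since $\cos\theta\ge\sqrt3/2$ on $[0,\pi/6]$,

$$\sigma=\frac1{I_{d-2}}\int_0^{\pi/6}\sin^{d-2}\theta\,d\theta\le\sqrt{\frac{d-1}{2\pi}}\cdot\frac2{\sqrt3}\cdot\frac{2^{1-d}}{d-1}=\frac4{\sqrt{6\pi}}\cdot\frac{2^{-d}}{\sqrt{d-1}}.$$

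As $16<6\pi$, Theorem 12 completes the proof. ∎

## 7. Discussion

For local constraints, the comparison between the two heuristics depends on the capacity. With discs in the plane, inner matroids have no size-independent guarantee at capacities one and two. They acquire one at capacity three, and at large capacity it is better than the guarantee of greedy.

The threshold arises because all independent sets must be approximated. Milgrom also allows the minimum defining the index to be restricted to an acceptable family, and de Vries and Vohra suggest the bases of $E$. For that choice the threshold disappears. In a normed space, take a maximal set $Z$ of items at mutual distances greater than six. Allow one item within distance two of each $z\in Z$, and make all other items loops. This matroid is inner. Every basis of $E$ meets all $|Z|$ groups and, by (2), has at most $7^db|Z|$ items. The restricted index is thus at least $7^{-d}/b$. However, a matroid with loops gives no guarantee for weights concentrated on those loops.

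Two quantitative questions remain open. For $d<b\le d^2$ and large $d$, our bounds give $\rho(X,b)=d^{-\Theta(d)}$ but do not determine the constant in the exponent. We also do not know the exact index for Euclidean balls as $b\to\infty$, even in the plane.
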